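# Letting Off Steem: Tight Bounds for Decentralized Content Curation under Adaptive Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized curation platform must rank more posts than any user can read, on a public ledger, while votes are being bought. We determine how well this can be done. Suppose that $N$ players of equal stake rank $M$ posts in $R$ rounds, and that each reads at most $k$ posts, where $k$ is at most a small constant fraction of $M$. An unbounded adversary adaptively corrupts a fraction $\alpha\le 1/2$ of the players, but cannot retract ballots. We prove that the optimal ranking error over all post-voting systems is

$$\Theta\left(\min\left\{1,\ \alpha+\frac{\alpha M^{1/R}}{k}+\sqrt{\frac{M\ln M}{Nk}}\right\}\right).$$

The optimal system uses no cryptography and no trusted randomness. We then ask whether cryptography can remove the term $\alpha M^{1/R}/k$ against efficient adversaries. It cannot if the adversary sees the players' states. With hidden states, a public random beacon and any constant $R\ge2$, one-way functions are sufficient and infinitely-often one-way functions are necessary.

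## 1 Introduction

No member of a large online community reads everything that it produces. The reading must be divided, so each post is judged by a small part of the community, and that part is much cheaper to buy than the whole. On a blockchain the danger is acute, because the buyer sees all that the platform sees. It is also real: about 16% of the transfers in one study of Steemit were followed by a vote that appears to have been bought [16].

Kiayias, Livshits, Monteoliva Mosteiro and Thyfronitis Litos [15] modelled curation as multi-round voting by players with limited attention. They proved that Steemit can misplace the best of 71 posts even when everyone is honest, and their simulations showed that a voting ring can promote a worthless post. They left open how such a system should be designed, and what can be proved in the presence of selfish players.

The two obvious designs fail. If each post has a public jury, the adversary buys one jury. If players choose their own posts and the ratings are averaged, a ring crowds onto one post. In both cases a stake of $\alpha$ acts like a stake of $\alpha M/k$. We ask how much of this leverage an arbitrary system can take away.

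**Our Contributions.** We allow arbitrary ballots, reading strategies and aggregation rules. The adversary corrupts players as the execution unfolds, but cannot retract a published ballot. The statements below are for equal stakes.

i) We construct a system that ranks all posts with the error stated in the abstract. For example, if $N\ge\alpha^{-2}M\ln M$, then $\lceil\log_2M\rceil$ rounds give error $O(\alpha)$, although nobody reads more than one post. The construction also handles unequal stakes.

ii) We prove that no system does better against unbounded adversaries. The terms involving $\alpha$ are unavoidable even for finding the top post. The sampling term is unavoidable for the full list when $k/M$ is below a constant.

iii) We show that $O(RM^{1/R}\ln(2/\eta))$ readings per player give error $2\alpha+3\eta$ in a large enough population, for every $\alpha\le1/2$ and $\eta\in(0,1]$. Error $2\alpha$ is unavoidable even if everyone reads everything.

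iv) We identify when cryptography helps. Our attack is efficient if the players' states are exposed. For constant $R$ it is also efficient with hidden states, unless infinitely-often one-way functions exist. Conversely, with hidden states, one-way functions and a beacon remove the leverage in two rounds.

## 2 Related Work

The model of [15] builds on analyses of crowdsourced curation and its incentives [4,12]. Robust sparse voting [3] studies how to aggregate incomplete ratings when some voters are malicious. Our systems also decide who reads what, and may react to an attack.

Cheu, Smith and Ullman [8] proved that non-interactive locally private protocols amplify the influence of corrupted users. Acharya, Sun and Zhang [2] also treat communication constraints. The protocol of [8] for estimating many averages uses public random juries, and its guarantee requires corruptions that are oblivious to the juries. The random sets in our attack are in the spirit of [8]. Hiding the truth under a distribution that dominates all alternatives is a standard idea in robust statistics. Our task is to sustain it over many rounds, against players with private states, on a single corruption budget.

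The closest trade-offs that we know concern the Download problem, in which $N$ peers must all learn an $M$-bit array that each can query. Augustine et al. [5] prove that essentially $M$ queries per peer are needed in one round when about half of the peers are faulty. They achieve $\tilde O(M/N+\sqrt M)$ queries in two rounds, and $\tilde O(M/N)$ expected queries in $O(\log M)$ rounds. Their protocols resolve disputes by checking the array, which is impossible for personal opinions. Our lower bound applies to their problem for every number of rounds (Corollary 2).

Our construction borrows several ideas. Trusting a self-selected group because it is small comes from Feige's lightest-bin protocol [10]. Removing a group known to contain enough corrupted members is player elimination [13]. Honest nodes move towards attacked shards in Free2Shard [18], whose goal is a large time-averaged honest fraction in each shard. Our resting rule resembles Steemit's Voting Power. The expanders that we use come from the usual probabilistic argument.

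Our cryptographic system is a form of secret sortition, as in Algorand [7], and we claim no novelty for that idea. For the converse we use the distributional inversion of Impagliazzo and Luby [14]. Boyle, Cohen and Goel [6] used the same tool to show that one-way functions are needed for a one-round step of low-communication Byzantine agreement.

## 3 Model

We use the following notation.

- $[N]=\{1,\dots,N\}$ is the set of players and $[M]$ is the set of posts.
- Player $i$ has public stake $w_i>0$, with $\sum_iw_i=1$. We put $\omega=\max_iw_i$ and $w(A)=\sum_{i\in A}w_i$.
- Throughout, $M\ge2$, $1\le k\le M$, $R\ge1$, $0\le\alpha\le1/2$ and $K=M^{1/R}$.

### 3.1 Post list

**Definition 1 (Ideal score).** Player $i$ has a *likability* $\ell_{ij}\in[0,1]$ for post $j$. The *ideal score* of the post is $\mu_j=\sum_iw_i\ell_{ij}$.

For equal stakes this is the ideal score of [15] divided by $N$.

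**Definition 2 ($(t,\varepsilon)$-ideal order).** An ordering $\mathcal P$ of the posts is *$(t,\varepsilon)$-ideal* if $\mu_{\mathcal P[a]}\ge\mu_{\mathcal P[b]}-\varepsilon$ whenever $a\le t$ and $a<b\le M$.

As in the proofs of [15], each of the first $t$ posts is compared with all later posts.

### 3.2 Post Voting System

**Definition 3 (Post-voting system).** An *$(R,k)$-system* consists of algorithms Vote and Order, which may depend on the stakes and on $M,R,k,\alpha$. They operate on a public ledger for $R$ rounds.

Each round begins with a fresh public random string, the *beacon*, being appended to the ledger. Every player is then activated once. An honest player runs Vote on her identity, her state and the ledger up to the latest beacon. She tosses fresh coins, adaptively *reads* posts, and appends an arbitrary string as her *ballot*. Reading post $j$ tells player $i$ the value $\ell_{ij}$. Her *state* is the record of her coins and readings. Whatever the ledger and the likabilities, she reads at most $k$ posts in the whole execution.

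At the end, Order maps the ledger to an ordering of the posts.

As in the Steemit instance of [15], players react to ballots only in later rounds. Our $k$ bounds total attention, whereas the attention span of [15] applies to each round.

**Definition 4 (Adversary).** The adversary chooses the likabilities before the execution and controls the order of activations. Between activations it may corrupt players, of total stake at most $\alpha$. It learns their states and writes their future ballots. With *hidden states* it otherwise sees only the ledger. With *exposed states* it sees every player's current state. It is computationally unbounded unless stated otherwise.

**Definition 5 (Convergence).** A system *$(t,\varepsilon)$-converges* if, against every adversary, its output is $(t,\varepsilon)$-ideal with probability at least $3/4$.

Our system keeps a set of *open* posts, arranged on overlapping *pages*. In each round a player may pick a random page and rate its posts. The adversary cannot know in advance who will pick a page. To distort a page by more than its share, it must therefore send extra voters there, and the extra turnout is visible. A post stays open if most of its pages are crowded, and the voters on those crowded pages are banned for the rest of the execution.

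**Definition 6 (Turnout system).** Replace $R$ by $\min\{R,\lceil\log_2M\rceil\}$, which changes $K$ by a factor of at most 2. The *Turnout system* consists of the procedures in Appendix D, with parameters

$$D=\lceil2\log_2(4M)\rceil,\qquad \xi=24\sqrt{\omega MD/k},\qquad \eta=2^{16}\alpha(1+K/k)+8\xi .$$

Define

$$\varepsilon_{\rm adv}=\min\{1,\ \alpha(1+M^{1/R}/k)\},\qquad \varepsilon_{\rm stat}=\min\{1,\ \sqrt{\omega M\ln M/k}\}.$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold.*

1. *For any stakes, Turnout is an $(R,k)$-system that $(M,C(\varepsilon_{\rm adv}+\varepsilon_{\rm stat}))$-converges, even with exposed states. It does not use the beacon.*
2. *Suppose that stakes are equal and $\alpha N$ is an integer.*

   (a) *If $\alpha>0$, no $(R,k)$-system $(1,c\,\varepsilon_{\rm adv})$-converges, even with hidden states.*

   (b) *If $k\le cM$, no $(R,k)$-system $(M,c\,\varepsilon_{\rm stat})$-converges, even without corruptions.*

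*Proof sketch.* Let $m_r$ posts be open in round $r$. Because the pages form an expander, keeping $m_{r+1}$ posts open costs the adversary $\Omega(\eta k\,m_{r+1}/(Rm_r))$ in banned stake. By the AM–GM inequality, keeping any post open to the end costs $\Omega(\eta k/K)$, which exceeds $\alpha$. Honest players are banned too, but those who remain are still representative.

For 2(a), one good post is hidden in a chain of random sets, each about $K$ times smaller than the last. In round $r$ the adversary adds voters until all posts in the $r$-th set look alike. Nobody can predict that set, so only an $O(1/K)$ fraction of the honest attention has to be countered. For 2(b), many posts are read too rarely to be placed. The full proof is in Appendix A. ∎

**Corollary 1.** *Suppose that stakes are equal, $\alpha N$ is a positive integer and $Nk\ge\alpha^{-2}M\ln M$. For every $t\in[M]$, the optimal error of $(t,\varepsilon)$-convergence is $\Theta(\varepsilon_{\rm adv})$.*

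Indeed, here $\varepsilon_{\rm stat}\le\alpha$. The constant $C$ is large, so we treat large coalitions separately.

**Theorem 2.** *Let $\eta\in(0,1]$, and suppose that $\kappa=\lfloor k/R\rfloor\ge2M^{1/R}\ln(2e/\eta)$. Put $T=\lceil5M\ln M/(\eta\kappa)\rceil$. If $1/\omega\ge3T\ln(8RTM)/\eta^2$, then some $(R,k)$-system $(M,2\alpha+3\eta)$-converges with exposed states.*

*With equal stakes and integer $\alpha N$, no system $(1,\varepsilon)$-converges for any $0\le\varepsilon<2\alpha$, even if $k=M$.*

*Proof sketch.* Everyone picks a page in every round. At least an $\eta/2$ fraction of the pages must be uncrowded, and any such fraction covers all but a $1/K$ fraction of the open posts. The full proof is in Appendix B. ∎

**Corollary 2.** *Consider an $R$-round Download protocol [5] for an $M$-bit array, where each round consists of queries followed by messages. The adversary sees all earlier coins and messages, and corrupts peers at the beginnings of rounds, up to an integer total $\alpha N$. If all honest peers output the array with probability at least $3/4$, the worst-case number of queries per peer is at least $\alpha M^{1/R}/300$.*

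The proof is at the end of Appendix A.2. For constant $\alpha>0$, it shows that the $\sqrt M$ term in the two-round protocol of [5] is necessary, however many peers there are.

*Remark 1.* It matters that ballots cannot be retracted, as it does for Byzantine agreement [1]. Suppose the adversary could replace a ballot after seeing the readings behind it. On the input of Appendix A.2, it could corrupt whoever reads a 1 and rerun her with answer 0. The ledger would then carry no information, at an expected cost of at most $\theta Nk/M$ corruptions. Further rounds would not reduce the leverage $M/k$.

## 4 Efficient Adversaries

We now turn to polynomial-time adversaries. Stakes are equal, and $N,M,k,R,\alpha N$ are positive integers that are polynomially bounded in a security parameter $n$ and efficiently computable from it. *Efficient* means uniform probabilistic polynomial time. An adversary *breaks* a system if, for all large $n$, the output fails to be $(1,c\,\varepsilon_{\rm adv})$-ideal with probability at least $0.45$.

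Exposed states model a vote market in which prospective sellers open their secrets to the buyer's software, in the spirit of Dark DAOs [9]. Hidden states are the usual cryptographic setting.

**Theorem 3.**

1. *With exposed states, every efficient $(R,k)$-system is broken by an efficient adversary. This holds even if the initial states come from a trusted setup that is independent of the likabilities.*
2. *With hidden states and constant $R$, every efficient $(R,k)$-system is broken by an efficient adversary, unless infinitely-often one-way functions exist.*
3. *With hidden states, if one-way functions exist, an efficient $(2,k)$-system using the beacon $(M,C(\alpha+\varepsilon_{\rm stat}))$-converges against each efficient adversary, for all large $n$.*

*Proof sketch.* The only hard step in our attack is to sample a player's state given the public history. This is trivial when states are exposed, and possible for a constant number of rounds when one-way functions do not exist. For the converse, players commit to secret jury assignments. The full proof is in Appendix C. ∎

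## 5 Summary and Future Work

For equal stakes and short attention, we have determined the best accuracy of curation on a public ledger up to a constant factor. With $R$ rounds, an adaptive adversary multiplies its stake by $\Theta(1+M^{1/R}/k)$, until the error saturates. Doing better requires secret states and, for constant $R$, infinitely-often one-way functions.

Several questions remain. Our constants are far from practical, and Turnout needs an upper bound on $\alpha$. We do not know whether Theorem 3(2) holds for growing $R$. Our guarantees cover every strategy of a bounded coalition, but assume that the other players follow the protocol. Designing rewards that make them want to do so is the natural next step.

## A Proof of Theorem 1: Optimal convergence

### A.1 Statement 1

For $g:[N]\to[-1,1]$ write $g(A)=\sum_{i\in A}w_ig(i)$.

**Lemma 1.** *Condition on the execution up to the start of a round, and fix $g$ and a set $E$ of players. Let $H$ consist of the members of $E$ who are honest when activated in that round. Suppose each of them joins a set $A$ with probability $\pi\le p$, using fresh coins. For $0<\xi\le1$, each of the two events $\pm(g(A)-\pi g(H))>\xi p$ has probability at most $\exp(-\xi^2p/(3\omega))$.*

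*Proof.* Freedman's inequality [11] states that a martingale starting at 0, with increments at most $b$ and total conditional variance at most $v$, exceeds $x$ with probability at most $\exp(-x^2/(2v+2bx/3))$. A player's identity and honesty are fixed before she tosses her coins. So $g(A)-\pi g(H)$, accumulated in order of activation, is a martingale with $b=\omega$ and $v=\sum_iw_i^2p\le\omega p$. The same holds for its negative. ∎

When $m$ posts are open, the system uses

$$p=\min\left\{\frac18,\ \frac k{64}\left(\frac1M+\frac1{Rm}\right)\right\},\qquad \lambda=pm,\qquad\kappa=\lceil8\lambda\rceil,\qquad q=p/D. \tag{1}$$

Note that $p\ge k/(64M)$. A subscript $r$ denotes the value in round $r$.

**Lemma 2.** *For each $m\le M$ there are $D$ partitions of $[m]$, each into $\lceil m/\kappa\rceil$ pages of size at most $\kappa$, such that every set $S$ with $p(|S|-1)\le2^{-12}$ meets at least $3D|S|/4$ pages. Pages of different partitions count as different.*

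*Proof.* The case $\kappa=1$ is trivial, so assume $8pm>1$. Cut $D$ independent random permutations into consecutive pages of size $\kappa$, the last possibly shorter. Fix $S$ of size $s\ge2$ as in the statement. Then $s-1\le m/2$.

Reveal the $Ds$ positions of its elements one at a time. Each lands on a page that already meets $S$ with conditional probability at most

$$\frac{(s-1)(\kappa-1)}{m-s+1}\le16p(s-1)\le2^{-8}.$$

At least $Ds/4$ such collisions occur with probability at most $2^{Ds}2^{-2Ds}$. The union bound over $S$ gives $\sum_{s\ge2}(M2^{-D})^s\le 1/(128M^2)$. ∎

We will show that the error is at most $16\eta$, so we may assume $\eta\le1/16$. Let $O_r$ be the set of open posts in round $r$, with $m_r=|O_r|$. Let $E_r$ be the set of eligible players, with $W_r=w(E_r)$, and let $H_r$ consist of those who are honest when activated. For a set $\mathcal B$ of pages of that round, let $H_r(\mathcal B)$ consist of the members of $H_r$ who pick a page in $\mathcal B$.

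**The good event.** Call the $M$ functions $g(i)=\ell_{ij}-\mu_j$ *centred*. Apply Lemma 1 to every round, every open post, every subset of that post's $D$ pages, and every $g$ that is centred or identically 1. Since $\xi^2p_r/(3\omega)\ge3D$, the total failure probability is at most $2RM(M+1)2^De^{-3D}<1/4$. Assume from now on that none of these events occurs.

Suppose that every page in $\mathcal B$ meets a given set of $s$ open posts. Split $\mathcal B$ into $s$ parts, each consisting of pages of one post. This gives

$$\bigl|g(H_r(\mathcal B))-q_r|\mathcal B|\,g(H_r)\bigr|\le\xi p_rs,\qquad q_r|\mathcal B|\le p_rs. \tag{2}$$

In particular, (2) holds for sets $\mathcal B$ chosen after the ballots are seen.

**The cost of keeping posts open.** Let $S\subseteq O_{r+1}$ satisfy $p_r(|S|-1)\le2^{-12}$, and let $\Gamma$ be the set of crowded pages of round $r$ that meet $S$. There are at least $D|S|/2$ incidences between $S$ and $\Gamma$. By Lemma 2, at most $D|S|/4$ of them repeat a page. Hence $|\Gamma|\ge D|S|/4$.

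By (2), the honest stake on $\Gamma$ is at most $q_r|\Gamma|(W_r+4\xi)$. The total stake on $\Gamma$ is at least $q_r|\Gamma|(W_r+\eta)$. So the corrupted stake on $\Gamma$ is at least

$$q_r|\Gamma|(\eta-4\xi)\ge\eta p_r|S|/8 .$$

If $O_{r+1}$ itself violated the size condition, a subset of size $\lfloor2^{-12}/p_r\rfloor+1$ would give corrupted stake above $2^{-15}\eta\ge\alpha$. This is impossible, so we may take $S=O_{r+1}$. All voters on $\Gamma$ are then banned, and no stake is counted in two rounds. Summing over the executed rounds,

$$\sum_rp_rm_{r+1}\le\frac{8\alpha}\eta<\min\left\{2^{-13},\ \frac k{64K}\right\}. \tag{3}$$

**Attention.** Let $\Lambda$ be the sum of $\lambda_r$ over the executed rounds and the next round, if there is one. By (1) and (3),

$$\Lambda\le\frac k{64}\left(2+\sum_r\frac{m_{r+1}}M\right)\le\frac k{32}+\sum_rp_rm_{r+1}<\frac k{16}.$$

So the system does not abort on the good event.

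In every execution, good or not, the abort rule keeps the sum $\Lambda'$ over executed rounds below $k/16$. By the resting rule, an honest player votes at most $1+8\Lambda'$ times. Since $\kappa_r\le8\lambda_r+1$, she reads at most $16\Lambda'+1<k+1$ posts. Thus Turnout is an $(R,k)$-system.

**Every post is settled.** Suppose $m_{R+1}\ge1$. By (3), no $p_r$ equals $1/8$, so $p_r\ge k/(64Rm_r)$ for all $r$. The AM–GM inequality gives

$$\sum_{r=1}^Rp_rm_{r+1}\ge\frac k{64}\cdot\frac1R\sum_{r=1}^R\frac{m_{r+1}}{m_r}\ge\frac k{64}\left(\frac{m_{R+1}}M\right)^{1/R}\ge\frac k{64K},$$

contradicting (3).

**Eligible players stay representative.** We claim that for every round $r$ and every centred $g$,

$$W_r\ge1/2,\qquad|g(E_r)|\le2\alpha+\xi. \tag{4}$$

Fix $r$ and consider a round $s<r$. If $\lambda_s+\dots+\lambda_{r-1}<1/8$, let $\mathcal B_s$ contain all pages of round $s$, and put $t_s=m_s$. Otherwise let $\mathcal B_s$ contain the pages whose voters were banned in round $s$, and put $t_s=m_{s+1}$. By (3), $\sum_{s<r}p_st_s\le1/8+2^{-13}\le1/4$.

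The players outside $E_r$ are exactly the voters on these pages. None is counted twice, because such a ballot is its player's last valid ballot before round $r$. The corrupted ballots among them have total stake at most $\alpha$. Applying (2) with $g=1$ gives $1-W_r\le\alpha+(1+\xi)/4\le1/2$.

For centred $g$ we have $g([N])=0$. By induction, $|g(H_s)|\le|g(E_s)|+\alpha\le3\alpha+\xi$ for $s<r$. So (2) gives

$$|g(E_r)|=|g([N]\setminus E_r)|\le\alpha+\tfrac14(3\alpha+2\xi)\le2\alpha+\xi .$$

**Accuracy.** Suppose post $j$ is settled in round $r$. Let $\mathcal U$ be the set of its uncrowded pages, and put $u=q_r|\mathcal U|\ge p_r/2$.

By (2) and (4), the honest stake on $\mathcal U$ is at least $u(W_r-\alpha-2\xi)\ge u/4$. The total stake on $\mathcal U$ is at most $u(W_r+\eta)$, so the corrupted stake there is at most $u(\eta+\alpha+2\xi)$. For $g(i)=\ell_{ij}-\mu_j$ we also have $|g(H_r(\mathcal U))|\le u(3\alpha+3\xi)$. Therefore

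$$|\mathrm{score}_j-\mu_j|\le4(\eta+4\alpha+5\xi)\le8\eta .$$

Sorting by score gives an $(M,16\eta)$-ideal order. Since $D=O(\ln M)$, Statement 1 follows. ∎

### A.2 Statement 2(a)

**A static attack.** Take disjoint sets $F_1,F_2$ of $\alpha N$ players each, and a uniform $J\in\{1,2\}$. Members of $F_1\cup F_2$ have likability 1 for post $J$, and all other likabilities are 0. Corrupt $F_{3-J}$, and let its members behave as honest players who like only post $3-J$. The law of the ledger does not depend on $J$. So with probability at least $1/2$, the top post is $2\alpha$ below the best.

Now put

$$\theta=\min\{1,\ \alpha K/(300k)\},$$

so that $\varepsilon_{\rm adv}\le\alpha+300\theta$. If $\theta<40\alpha$, the static attack proves the statement for any $c\le10^{-4}$. Otherwise $\theta N\ge40$ and $\varepsilon_{\rm adv}\le301\theta$. It then suffices to force an error above $\theta/2$.

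**The input.** Let $S_0=[M]$. For $r=1,\dots,R$, let $S_r$ be a uniform subset of $S_{r-1}$ of size $\lceil2(M/2)^{1-r/R}\rceil$. Then

$$|S_R|=2,\qquad |S_r|/|S_{r-1}|\le\tfrac32(M/2)^{-1/R}\le3/K. \tag{5}$$

Let $J$ be uniform in $S_R$. The values $\ell_{iJ}$ are independent Bernoulli$(\theta)$ variables, and all other likabilities are 0. The adversary uses the chain and $J$, but never looks at the values $\ell_{iJ}$. It activates players in a fixed order. For now we ignore its budget.

The adversary keeps a simulated state for each corrupted player. Write $\sigma_i$ for the real state of an honest player, or the simulated state of a corrupted one. A state is *blank* if all readings in it returned 0. Repeated readings are answered from the state.

Let $V_r$ consist of $S_1,\dots,S_r$ and the ledger after round $r$. In round $r$, let $\nu_i$ be the conditional law of $\sigma_i$ given $V_{r-1}$. It is determined by the attack in earlier rounds.

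**Transition laws.** Fix a player, a round and the ledger up to that round's beacon. We define the following measures on her next state, as functions of her current state $\sigma$.

- $Q(\sigma)$ is its law when all new readings return 0.
- For blank $\sigma$, a post $h$ and a bit $b$, obtain $A_h^b(\sigma)$ by answering $h$ with $b$ and all other new readings with 0, and keeping only the runs in which $h$ is newly read. This is a sub-probability measure. For non-blank $\sigma$, put $A_h^b(\sigma)=0$.

Write $\nu_iQ$ and $\nu_iA_h^b$ for the averages over $\sigma\sim\nu_i$. The measures $\nu_iA_h^0$ and $\nu_iA_h^1$ have the same mass $a_{ih}$, because the two runs agree until $h$ is read.

Until an honest player reads $J$, her value $\ell_{iJ}$ has no influence on the execution. So she moves according to

$$Q_J=Q-\theta A_J^0+\theta A_J^1 .$$

**The attack.** After the beacon of round $r$, the adversary treats each player $i$ independently. It repeats the following trial until it stops.

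1. With probability $1/(1+\theta|S_r|)$, stop and *leave $i$ alone*. If she is already corrupted, simulate a step of $Q_J$ from $\sigma_i$ and use the resulting ballot.
2. Otherwise draw $h$ uniformly from $S_r$ and a fresh $\sigma\sim\nu_i$. Simulate Vote from $\sigma$. Answer a new reading of $h$ with 1 if $h\ne J$, and answer every other new reading with 0. If $\sigma$ is blank and $h$ is newly read, stop and *replace $i$*: corrupt her if necessary, and adopt the simulated state and ballot.

**Lemma 3.** *Given $S_1,\dots,S_r$, the ledger and the states after round $r$ are independent of $(S_{r+1},\dots,S_R,J)$. Given $V_r$, the states are mutually independent.*

*Proof.* This is clear for $r=0$. For $r\ge1$, condition on $V_{r-1}$, the new beacon, the whole chain and $J$. By induction the old states are independent, with laws $\nu_i$ that depend only on $V_{r-1}$. The new states are therefore independent. The law of the $i$-th is proportional to

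$$\nu_iQ_J+\theta\,\nu_iA_J^0+\theta\sum_{h\in S_r\setminus\{J\}}\nu_iA_h^1 .$$

Substituting the formula for $Q_J$, this law equals

$$\frac1{Z_i}\Bigl(\nu_iQ+\theta\sum_{h\in S_r}\nu_iA_h^1\Bigr),\qquad Z_i=1+\theta\sum_{h\in S_r}a_{ih}. \tag{6}$$

It involves neither $J$ nor the later sets. Given the old ledger and the beacon, each ballot is a function of its player's new state. Conditioning on the ballots therefore preserves independence. ∎

**Lemma 4.** *Each player is replaced at most $3\theta k/K\le\alpha/100$ times in expectation.*

*Proof.* In round $r$, player $i$ is replaced with conditional probability $1-1/Z_i\le\theta\sum_{h\in S_r}a_{ih}$. The numbers $a_{ih}$ are determined by $V_{r-1}$ and the beacon. Given these, $S_r$ is still a uniform subset of $S_{r-1}$, by Lemma 3. So by (5), the replacement probability is at most $3\theta d_r/K$, where $d_r=\mathbb E\sum_{h\in[M]}a_{ih}$.

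It remains to show that $\sum_rd_r\le k$. For blank $\sigma$, let $\varphi(\sigma)$ be $k$ minus the number of posts read in $\sigma$. For other states let $\varphi(\sigma)=0$. Every state that occurs is a possible state of an honest player on this ledger, so $\varphi\ge0$.

The measures $A_h^1$ are supported on non-blank states, and $Z_i\ge1$. So the mean of $\varphi$ under (6) is at most its mean under $\nu_iQ$. The latter equals the mean under $\nu_i$ minus $\sum_{h\in[M]}a_{ih}$. Thus $\mathbb E\varphi(\sigma_i)$ falls by at least $d_r$ in round $r$. It starts at $k$ and stays non-negative. ∎

By Lemma 4 and Markov's inequality, the attack exceeds $\alpha N$ corruptions with probability at most $1/100$. The actual adversary gives up just before that happens. By Lemma 3, $J$ is uniform in $S_R$ given $V_R$, so it is ranked first with probability at most $1/2$. A Chernoff bound gives $\Pr[\mu_J\le\theta/2]\le e^{-\theta N/8}<1/100$. All other posts have ideal score 0. Hence the error exceeds $\theta/2$ with probability at least $0.48$. ∎

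*Proof of Corollary 2.* Let $k$ be the query bound. If $k<\alpha K/300$, then $\theta=1$ and all players read the same array, the indicator of $J$. Put all messages on the ledger, with each peer using only those addressed to her. Her output is a function of her state and the ledger.

Choose a peer uniformly. By Lemma 3, the output computed from her real or simulated state is correct with probability at most $1/2$. By Lemma 4, she is corrupted with probability at most $1/100$, and the budget is exceeded with probability at most $1/100$. So an honest peer errs with probability at least $0.48$. ∎

### A.3 Statement 2(b)

Taking $c$ small ensures that $k\le M/48$ and that $M$ is large. Put

$$\tau=\frac{2Nk}M,\qquad\gamma=\min\left\{\frac14,\ \frac1{10}\sqrt{\frac{\ln M}\tau}\right\}\ge\frac{\varepsilon_{\rm stat}}{15}.$$

Draw independent uniform signs $z_j$. Given the signs, draw the $\ell_{ij}$ independently from Bernoulli$(1/2+z_j\gamma)$. Let $X_j$ be the number of ones minus the number of zeros seen by the readers of post $j$. Call $j$ *doubtful* if it has at most $\tau$ readers and $|X_j|\le2\gamma\tau+10\sqrt\tau$.

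Fewer than $M/2$ posts have more than $\tau$ readers. We may generate the successive answers for each post from a sequence drawn in advance. By Kolmogorov's maximal inequality, some prefix of length at most $\tau$ violates the bound on $|X_j|$ with probability at most $1/100$. By Markov's inequality, at least $M/4$ posts are doubtful with probability at least $0.96$.

Now condition on all coins and all answers. This fixes the output. The likelihood factorizes over posts, so the columns of $\ell$ remain independent. For doubtful $j$, the posterior log-odds of $z_j$ have absolute value

$$|X_j|\ln\frac{1+2\gamma}{1-2\gamma}\le5\gamma|X_j|\le\frac{\ln M}{10}+5\sqrt{\ln M}\le\frac{\ln M}2 .$$

So each sign has posterior probability at least $1/(2\sqrt M)$.

We also have $|X_j|\le12\gamma\tau$. If $\gamma=1/4$ this follows from $|X_j|\le\tau$, and otherwise it follows from $\gamma\sqrt\tau\ge1$. Hence $|X_j|/(2N)\le\gamma/4$. Given $z_j$, the variable $z_j(\mu_j-1/2)$ therefore has mean at least $\gamma(1-\tau/N)-\gamma/4\ge\gamma/2$, and variance at most $1/(4N)$. Since $N\gamma^2\ge1/16$, Cantelli's inequality shows that it exceeds $\gamma/4$ with probability at least $1/65$.

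So for each doubtful post, each of the events $\mu_j<1/2-\gamma/4$ and $\mu_j>1/2+\gamma/4$ has probability at least $\rho=1/(130\sqrt M)$. Split the doubtful posts into an earlier and a later half according to the output. With probability at least $1-2(1-\rho)^{\lfloor M/8\rfloor}\ge1/2$, the first event occurs in the earlier half and the second occurs in the later half. The error thus exceeds $\gamma/2$ with overall probability at least $0.48$. ∎

## B Proof of Theorem 2: Large coalitions

The lower bound is the static attack of Appendix A.2.

For the upper bound put $u=\lceil\eta T/2\rceil$. For each $m\le M$ we need $T$ subsets of $[m]$, called pages, of size at most $\kappa$, such that any $u$ of them leave fewer than $m/K$ posts uncovered.

If $m\le\kappa$, let every page be $[m]$. Otherwise take independent uniform $\kappa$-subsets, and put $s=\lceil m/K\rceil$. Any given $u$ pages miss a given $s$-set with probability at most $e^{-\kappa su/m}$. The choices of $\kappa$ and $T$ give

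$$\binom Tu\le(2e/\eta)^u\le e^{\kappa su/(2m)},\qquad\binom ms\le M^s<e^{\kappa su/(2m)} .$$

By the union bound, suitable pages exist.

In each round, every player rates a uniformly chosen page of the open posts. A page is *uncrowded* if its voters have stake at most $(1+\eta)/T$. Every post that lies on an uncrowded page is settled. Its score is $T\sum_iw_iv_{ij}$, summed over the ratings $v_{ij}\in[0,1]$ on the first such page.

The total stake is 1, so more than $\eta T/(1+\eta)\ge\eta T/2$ pages are uncrowded. The number of open posts thus falls by a factor greater than $K$ in each round, and none remains after $R$ rounds.

Apply Lemma 1, with $\pi=p=1/T$ and $\xi=\eta$, to each round, each page and each of the functions $\ell_{\cdot j}$ and $1-\ell_{\cdot j}$. Except with probability $2RTMe^{-\eta^2/(3\omega T)}\le1/4$, the honest voters alone ensure that on every page containing $j$,

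$$T\sum_iw_iv_{ij}\ge\mu_j-\alpha-\eta,\qquad T\sum_iw_i(1-v_{ij})\ge1-\mu_j-\alpha-\eta .$$

On an uncrowded page the two left-hand sides sum to at most $1+\eta$. So every score lies in $[\mu_j-\alpha-\eta,\ \mu_j+\alpha+2\eta]$, and sorting gives error at most $2\alpha+3\eta$. ∎

## C Proof of Theorem 3: Efficient adversaries

We suppress the negligible errors caused by sampling with fair coins. The static attack is efficient, so consider the main attack of Appendix A.2. Each trial stops with probability at least $1/(M+1)$. Capping the trials at $n(M+1)$ per player changes a round by at most $Ne^{-n}$ in statistical distance. The round is then efficient, given $B=Nn(M+1)$ samples from the laws $\nu_i$.

**Statement 1.** Include in $V_r$ the setup and all states up to round $r$. Each $\nu_i$ becomes a point mass that the adversary knows. The proofs of Lemmas 3 and 4 are unchanged. ∎

**Statement 2.** We use the theorem of [14] in the following form. Suppose that infinitely-often one-way functions do not exist. For every efficiently samplable pair $(X,Y)$ and every inverse polynomial $\delta$, there is an efficient Inv such that $(X,Y)$ and $(\mathrm{Inv}(Y),Y)$ are within statistical distance $\delta$ for all large $n$.

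We show by induction on $r$ that an efficient adversary can reproduce the first $r$ rounds of the attack to within any inverse polynomial distance. The distance refers to the joint law of the likabilities, the chain, $J$, the ledger, the states and the corrupted set. The case $r=0$ is clear.

Take an efficient adversary that achieves distance $\delta$ for $r-1$ rounds. Its whole execution is efficiently samplable. Let $X$ be the vector of states in that execution, let $Y=V_{r-1}$, and take Inv with error $\delta$. By the triangle inequality, Inv has error at most $3\delta$ on the corresponding pair of the exact attack. So on average over the exact $V_{r-1}$, the $i$-th component of $\mathrm{Inv}(V_{r-1})$ is within $3\delta$ of $\nu_i$.

Use independent calls to Inv for the $B$ samples of round $r$. The resulting distance is at most $(1+3B)\delta+Ne^{-n}$. Since $B$ does not depend on $\delta$, this can be made smaller than any given inverse polynomial.

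As $R$ is constant, the final adversary is efficient. Take the final distance to be $1/100$ and enforce the budget as before. The attack succeeds with probability at least $0.47$. ∎

**Statement 3.** One-way functions yield statistically binding, computationally hiding commitments in which the receiver sends only a random string [17,19]. We take that string from the first beacon.

Partition the posts into $T=\lceil M/k\rceil$ pages of size at most $k$, indexed by $\mathbb Z_T$. We may assume $T\ln M\le N$, since otherwise the claim is trivial. In round 1, player $i$ commits to a uniform $x_i\in\mathbb Z_T$. The second beacon provides independent uniform $y_i\in\mathbb Z_T$. Player $i$ then opens her commitment and rates page $b_i=x_i+y_i$. The score of a post is $T/N$ times the sum of its valid ratings.

Except with negligible probability, each commitment can be opened to at most one value $x_i$. Put $x_i=0$ if there is none. The $b_i$ are then independent and uniform. By Bernstein's inequality, with probability at least $0.99$, truthful ratings from all players would give every score to within $O(\sqrt{T\ln M/N})$.

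A player corrupted before her second activation changes only the scores on page $b_i$, each by at most $T/N$. It therefore suffices to show that every page has $O(\alpha N/T+\ln M)$ such players.

Split these players into those corrupted before the second beacon and those corrupted after it. Fix one group and a page $b$. Let $c_t$ count the players with $b_i=b$ among the first $t$ members of the group, and put

$$Y_t=2^{c_t}(1+1/T)^{-t}.$$

Stop this process when the group is exhausted or $Y_t>100T$. For the first group it is a martingale.

For the second group, let $U_{t,i}$ equal $Y_{t-1}$ if the process has not stopped and $i$ is the $t$-th member, and let it be 0 otherwise. Then

$$Y_t-Y_{t-1}=\frac1{1+1/T}\sum_iU_{t,i}\left(\mathbf 1[b_i=b]-\frac1T\right).$$

The value $U_{t,i}\le100T$ can be computed efficiently by simulating the execution without the opening of $i$'s commitment. Indeed, if that opening is needed earlier, then $U_{t,i}=0$. If we replace her commitment by a commitment to 0, then $x_i$ is independent of $(U_{t,i},y_i)$, and her term has mean 0. By hiding, applied to a uniformly chosen triple $(t,i,b)$, the sum of all expected increments over all pages is negligible.

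So in either group, the final values of $Y$ have expected sum $T+o(1)$ over all pages. By Markov's inequality, with probability at least $0.98-o(1)$ no process in either group exceeds $100T$. In that case $c_t\le2\alpha N/T+\log_2(100T)$ throughout, as required. ∎

## D Turnout post voting system procedures

For each $m\le M$, fix partitions as in Lemma 2. Identify a set of $m$ open posts with $[m]$ in increasing order. Initially $O_1=[M]$, all scores are 0 and nobody is banned. Everything except Vote is a deterministic function of the ledger.

**Algorithm 1: StartRound$(r)$**

1. If $O_r=\emptyset$, do nothing in this or any later round.
2. Compute $p_r,\lambda_r,\kappa_r,q_r$ from (1) with $m=|O_r|$, and take the corresponding pages.
3. If $\lambda_1+\dots+\lambda_r\ge k/16$, *abort*: do nothing in this or any later round.
4. A player is *resting* if she cast a valid ballot in a round $s<r$ with $\lambda_s+\dots+\lambda_{r-1}<1/8$.
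5. Let $E_r$ be the set of players who are neither banned nor resting, and put $W_r=w(E_r)$.

**Algorithm 2: Vote, for player $i$ in round $r$**

1. If $i\notin E_r$, abstain.
2. Pick at most one page, choosing each with probability $q_r$. These probabilities sum to $p_r\lceil m_r/\kappa_r\rceil\le1/4$. If no page is picked, abstain.
3. Read the page. Publish its name and the ratings $v_{ij}=\ell_{ij}$ of its posts.

**Algorithm 3: EndRound$(r)$**

1. A ballot is *valid* if it comes from a member of $E_r$, names one page, and rates each post of that page in $[0,1]$. Ignore all other ballots.
2. A page is *crowded* if its voters have total stake above $q_r(W_r+\eta)$.
3. Let $O_{r+1}$ consist of the open posts with more than $D/2$ crowded pages.
4. *Settle* each $j\in O_r\setminus O_{r+1}$. Set $\mathrm{score}_j$ to the stake-weighted average of all its ratings on uncrowded pages, or to 0 if there are none.
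5. Ban the voters of every crowded page that meets $O_{r+1}$.

**Algorithm 4: Order**

1. Output the posts in order of decreasing score.

## References

1. I. Abraham, T-H. H. Chan, D. Dolev, K. Nayak, R. Pass, L. Ren, E. Shi. Communication complexity of Byzantine agreement, revisited. PODC 2019.
2. J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. arXiv:2104.10740.
3. Y. Allouah, R. Guerraoui, L.-N. Hoang, O. Villemaud. Robust sparse voting. arXiv:2202.08656.
4. G. Askalidis, G. Stoddard. A theoretical analysis of crowdsourced content curation. Workshop on Social Computing and User Generated Content, 2013.
5. J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, D. Peleg. Distributed download from an external data source in faulty majority settings. arXiv:2412.19649.
6. E. Boyle, R. Cohen, A. Goel. Breaking the $O(\sqrt n)$-bit barrier: Byzantine agreement with polylog bits per party. arXiv:2002.02516.
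7. J. Chen, S. Micali. Algorand: A secure and efficient distributed ledger. Theoretical Computer Science 777, 2019.
8. A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. arXiv:1909.09630.
9. P. Daian, T. Kell, I. Miers, A. Juels. On-chain vote buying and the rise of Dark DAOs. Hacking, Distributed, 2018.
10. U. Feige. Noncryptographic selection protocols. FOCS 1999.
11. D. A. Freedman. On tail probabilities for martingales. Annals of Probability 3, 1975.
12. A. Ghosh, P. McAfee. Incentivizing high-quality user-generated content. WWW 2011.
13. M. Hirt, U. Maurer, B. Przydatek. Efficient secure multi-party computation. ASIACRYPT 2000.
14. R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
15. A. Kiayias, B. Livshits, A. Monteoliva Mosteiro, O. S. Thyfronitis Litos. A puff of Steem: Security analysis of decentralized content curation. arXiv:1810.01719.
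16. C. Li, B. Palanisamy. Incentivized blockchain-based social media platforms: A case study of Steemit. arXiv:1904.07310.
17. M. Naor. Bit commitment using pseudorandomness. Journal of Cryptology 4, 1991.
18. R. Rana, S. Kannan, D. Tse, P. Viswanath. Free2Shard: Adaptive-adversary-resistant sharding via dynamic self allocation. arXiv:2005.09610.
19. J. Håstad, R. Impagliazzo, L. A. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM Journal on Computing 28, 1999.
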